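\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\allowdisplaybreaks

\title{Recovering Dependent Nonparanormal Graphical Models: Polynomial Sample Complexity and a Logarithmic Threshold for Triangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Expression of $p$ genes in $K$ tissues of one individual can be modeled as the sum of a systemic layer and a tissue-specific layer, each with its own network. We study recovery of a layer's network when that layer has a Gaussian copula with unknown margins, and the other layers act as noise of fixed size and unknown law. We assume centered sub-Gaussian layers, bi-Lipschitz marginal transformations with $\beta$ bounded derivatives, and a precision matrix with bounded absolute row sums. For $n$ individuals put $N=n/\log(Kp)$. With two tissues, a polynomial-time algorithm recovers any triangle-free network whose edges have strength at least $N^{-\alpha}$, for a constant $\alpha>0$. For the systemic network, every $\alpha$ below the Gaussian value $1/2$ is attained with a number of tissues that does not grow with $n$ or $p$. The same guarantees hold with triangles if each edge is at least $C(\log N)^{-\beta}$ times the total weight of the two-step paths joining its ends. For fixed $K$, uniform recovery is impossible when $C$ is replaced by a small constant. Over a family of graphs closed under edge deletion, the sample complexity is polynomial in the inverse edge strength if and only if the family is triangle-free.
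\end{abstract}

\section*{\normalsize\centering Keywords}
Deconvolution, Gaussian copula, graphical model, minimax lower bound, sparsistency, systemic network

\section{Introduction}

When the same genes are measured in several tissues of one individual, their dependence has two sources: processes acting on the whole body, and processes confined to one tissue. \citet{Xie2016} separate these by writing the expression vector in tissue $k$ as
\begin{equation}\label{eq:model}
Y_k=Z+X_k\qquad(k=1,\ldots,K),
\end{equation}
where the systemic layer $Z$ and the category-specific layers $X_k$ are independent Gaussian graphical models. The covariance of every layer is then a linear function of the covariance of the data, so each network can be estimated by penalized likelihood. Their paper closes by proposing an extension to non-Gaussian data along the lines of \citet{Liu2012} and \citet{Xue2012}.

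Those papers concern the nonparanormal model of \citet{Liu2009}, in which a random vector becomes Gaussian after an unknown increasing transformation of each coordinate. For a directly observed vector this flexibility costs almost nothing. Ranks remove the transformations, and the copula correlations are estimable at the parametric rate \citep{Klaassen1997}. If the layers in \eqref{eq:model} are nonparanormal, however, their ranks are unobserved and their covariances do not determine their networks. The natural remedy is to deconvolve the margins and then transform. Under Gaussian noise, deconvolution converges only logarithmically \citep{Carroll1988,Fan1991}, which suggests that finding an edge of strength $\kappa$ takes exponentially many samples in a power of $1/\kappa$.

Several lines of work bear on this problem. \citet{Kotlarski1967} identified the components of a sum from repeated measurements, and \citet{Li1998} gave estimators. \citet{Evdokimov2012} and \citet{Capitao2024} allow the characteristic functions to vanish; the latter obtain logarithmic rates for the density. \citet{Tan2016} use replicates to remove individual-level effects from a non-Gaussian graphical model, treating those effects as a nuisance. \citet{Zhang2022} study a nonparanormal vector seen through noisy linear measurements, and apply the graphical lasso to transformed reconstructions of the samples. In the Gaussian case, \citet{Katiyar2019} and \citet{Zahin2025} describe how noise of unknown variance obscures a graph. None of these gives polynomial sample complexity for a nonparanormal graph under noise of fixed size and unknown law.

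We show that, under the regularity conditions of Section~\ref{s:theory}, the exponential cost is confined to one kind of edge: an edge that closes a triangle and is much weaker than the two-step paths beside it. If there is no such edge, two tissues and $\kappa^{-O(1)}\log p$ individuals suffice for any layer, in polynomial time. For the systemic layer, $\kappa^{-2-\epsilon}\log p$ individuals suffice once the number of tissues exceeds a constant depending on $\epsilon$ and on the regularity constants. A directly observed Gaussian graph already needs order $\kappa^{-2}\log p$ \citep{Wang2010}. For polynomially weak edges we also determine, up to a constant factor, how faint an edge in a triangle may be.

The positive result avoids accurate estimation of the transformations. We construct a low-frequency substitute for each one. Its error is logarithmic, but is almost orthogonal to every function of any one other gene. The error therefore perturbs essentially only the diagonal of the latent correlation matrix. To first order, a diagonal perturbation $D$ changes the precision matrix $\Omega$ by $-\Omega D\Omega$, which creates false edges only between genes with a common neighbor. The negative result shows that this ambiguity is real, because a rapidly oscillating increasing transformation can imitate independent measurement error.

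\section{Methodology}

\subsection{Problem formulation}

We observe $n$ independent copies of $(Y_1,\ldots,Y_K)$ from \eqref{eq:model}, with $K\ge2$ and $Y_k\in\mathbb R^p$. Write $X_0=Z$, let $X_{k,j}$ be the $j$th coordinate of $X_k$, and put $N=n/\log(Kp)$. One layer $U\in\{X_0,\ldots,X_K\}$ is the target. We assume that
\[
S=\{h_1(U_1),\ldots,h_p(U_p)\}\sim\mathcal N(0,R)
\]
for unknown increasing functions $h_j$ and a correlation matrix $R=(\rho_{ij})$. Let $\Omega=R^{-1}=(\omega_{ij})$. The network of $U$ has an edge $ij$ when $\omega_{ij}\ne0$, and $|\omega_{ij}|$ is its strength. The other layers need not be nonparanormal. If they are, the method applies to each in turn.

Fix a smooth even function $\zeta$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Let $P_b$ be convolution with the kernel whose Fourier transform is $\zeta(\cdot/b)$. For a bandwidth $\nu$ of order $(\log N)^{1/2}$, let $\cT$ be the space of real trigonometric polynomials
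\[
\psi(u)=\sum_{|m|\le2\nu^2}c_me^{\ii mu/\nu}.
\]
We write $\psi\cdot\psi'$ and $|\psi|$ for the Euclidean inner product and norm of the coefficients, so that $|\psi|\le\|\psi\|_\infty$. Fix a smooth $2\pi$-periodic $\varpi_0$ with $|\varpi_0|\le2$ and $\varpi_0(x)=x$ on $[-1,1]$, and put $\varpi(u)=\nu\varpi_0(u/\nu)$. Then $\cJ g=P_\nu(g\circ\varpi)$ belongs to $\cT$ for any bounded measurable $g$ on $[-2\nu,2\nu]$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

\subsection{Separating the layers}\label{ss:separate}

We first estimate $\chi_{ij}(s,t)=E\exp(\ii sU_i+\ii tU_j)$ for $s,t\in\nu^{-1}\mathbb Z\cap[-2\nu,2\nu]$, allowing $i=j$. Given $(i,j,s,t)$, put
\[
\xi_k=(sX_{k,i}+tX_{k,j})/(4\nu),\qquad \mu_k(z)=Ee^{z\xi_k}\qquad(k=0,\ldots,K).
\]
The variables $W_k=\xi_0+\xi_k$ $(k\ge1)$ are observed, and $\chi_{ij}(s,t)=\mu_k(4\nu\ii)$ when $U=X_k$. Take $(W,W')=(W_1,W_2)$ if $k=0$. Otherwise take $(W,W')=(W_k,W_k-W_{k'})$ for another tissue $k'$. As the layers are centered, Kotlarski's identity holds:
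\begin{equation}\label{eq:kot}
\frac{\mu_k'(z)}{\mu_k(z)}=\frac{B(z)}{A(z)},\qquad A(z)=Ee^{zW},\quad B(z)=E(W'e^{zW}).
\end{equation}
Let $\hat A,\hat B$ be the empirical versions, with $W,W'$ clipped at $\pm3L(\log N)^{1/2}$, where $L$ is the constant in Condition 1 below. Since $A$ may vanish, we integrate \eqref{eq:kot} along a contour chosen from the data. Given a radius $\varrho$, a contour consists of a segment from $0$ to a circle $|z|=r\in[2\varrho,3\varrho]$, followed by one turn of that circle. Choose one on which $\min|\hat A|$ is at least half its largest possible value. Evaluate $\exp(\int\hat B/\hat A)$ along it, and insert the values on the circle into Cauchy's formula to obtain $\hat\mu_k(z)$ for $|z|\le\varrho$.

The \emph{direct estimator} takes $\nu=\varrho/4$ and $\hat\chi_{ij}(s,t)=\hat\mu_k(4\nu\ii)$.

For the systemic layer, the \emph{pooled estimator} uses $J\le K$ tissues to reach a larger $\nu$. With $\bar W=J^{-1}\sum_{k=1}^JW_k$,
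\[
A_J(z)=Ee^{z\bar W}=\mu_0(z)D(z),\qquad D(z)=\prod_{k=1}^J\mu_k(z/J).
\]
Let $\hat A_J$ be the clipped empirical version of $A_J$, and let $\hat D(z)=\prod_{k=1}^J\hat\mu_k(z/J)$. Among circles with center $4\nu\ii$ and radius in $[4\nu/J,8\nu/J]$, choose one on which $\min|\hat D|$ is at least half its largest possible value. Then $\hat\chi_{ij}(s,t)$ is the average of $\hat A_J/\hat D$ over this circle.

For $\psi,\psi'\in\cT$, the form $\Gamma_{ij}(\psi,\psi')=E\{\psi(U_i)\psi'(U_j)\}$ is linear in $\chi_{ij}$. Let $\hat\Gamma_{ij}$ be the real part of its plug-in estimate, symmetrized so that $\hat\Gamma_{ij}(\psi,\psi')=\hat\Gamma_{ji}(\psi',\psi)$.

\subsection{Node-wise convex program}

Define inner products on $\cT$, with norms $\|\cdot\|_j$, by
\[
\langle\psi,\psi'\rangle_j=\hat\Gamma_{jj}(\psi,\psi')+\nu^{-2\beta-2}\,\psi\cdot\psi',
\]
where $\beta$ is the smoothness index in Condition 2. They are positive definite with high probability; if any step is undefined, we return the empty graph. Let $\sR_{ii}$ be the identity, and for $i\ne j$ define $\sR_{ij}$ by $\langle\psi,\sR_{ij}\psi'\rangle_i=\hat\Gamma_{ij}(\psi,\psi')$.

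We need a rough estimate of $h_j$. For $|u|\le2\nu$, let $I_u$ be the $2\pi\nu$-periodic extension of the indicator of $[-\pi\nu,u]$, and put $\hat F_j(u)=\hat\Gamma_{jj}(P_\nu I_u,1)$. Let $\tilde h_j$ be $\Phi^{-1}$ applied to $\hat F_j$ clipped to $[\Phi(-\nu),\Phi(\nu)]$, and set $\hat h_j=\cJ\tilde h_j/\|\cJ\tilde h_j\|_j$.

Given a vertex $v$, weights $w_j>0$ and a tolerance $\delta$, we seek $\psi_1,\ldots,\psi_p\in\cT$ such that, with
\[
\hat b_j=\langle\hat h_j,\psi_j\rangle_j,\qquad r_i=\sum_j\sR_{ij}\psi_j-1(i=v)\hat h_v,
\]
the following constraints hold for all $j$:
\begin{equation}\label{eq:program}
\begin{gathered}
\|\psi_j\|_j\le2w_j,\qquad\sum_i\|\psi_i\|_i\le2M,\qquad\|\psi_j-\hat b_j\hat h_j\|_j\le2\delta w_j,\\
\|r_j\|_j\le4\delta w_j,\qquad|\langle\hat h_j,r_j\rangle_j|\le4\delta^2w_j.
\end{gathered}
\end{equation}
Here $M$ bounds the absolute row sums of $\Omega$. This is a second-order cone feasibility problem, and $\hat b$ estimates column $v$ of $\Omega$. It borrows the constraint form of \citet{Cai2011} and the additive regressions of \citet{Voorman2014}. It is essential that $\psi_j$ may depart from a multiple of $\hat h_j$, since this freedom absorbs the error in $\hat h_j$.

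\subsection{Ordered edge selection}

We select edges from strongest to weakest. The edges already found indicate where false edges could appear, and the threshold is raised at those pairs.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item[] (Initial value). Set $V=MI_p$ and $t=M$.
\item[] (Fitting step). For each $v$, solve \eqref{eq:program} with $w_j=\max(V_{jv},t)$, obtaining $\hat b^{(v)}$.
\item[] (Selection step). Simultaneously for all $j<v$ with $V_{jv}=0$, set $V_{jv}=V_{vj}=t$ if
\[
|\hat b_j^{(v)}|>t/4+22\delta^2(V^2)_{jv}.
\]
\item[] Halve $t$, and repeat both steps while $t\ge N^{-\alpha}$.
\item[] Output the pairs $j\ne v$ with $V_{jv}>0$.
\end{enumerate}

\section{Asymptotic properties}\label{s:theory}

Fix constants $L\ge2$ and $M\ge2$ and an integer $\beta\ge1$. We use the following conditions.

\medskip
\textit{Condition} 1. The layers are independent, and $E\exp(tX_{k,j})\le\exp(L^2t^2/2)$ for all real $t$ and all $k,j$.

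\textit{Condition} 2. Each $h_j$ is $\beta$ times continuously differentiable on $\mathbb R$, with $h_j'\ge1/L$ and $|h_j^{(r)}|\le L$ for $1\le r\le\beta$. Moreover, $\max_i\sum_j|\omega_{ij}|\le M$.

\textit{Condition} 3. For a number $\eta>0$, called the contrast, every edge $ij$ satisfies
\[
|\omega_{ij}|\ge\eta\sum_{u\ne i,j}|\omega_{iu}\omega_{uj}|.
\]

Condition 1 implies that the layers are centered. It allows arbitrary dependence within the other layers, and their characteristic functions may vanish. Condition 3 holds for every $\eta$ in a triangle-free graph, such as a chain, a tree or a square lattice. In any graph whose edge strengths lie within a factor $b$ of one another, it holds with $\eta=1/(bM)$, however weak the edges are.

\begin{theorem}[Sparsistency at polynomial edge strength]\label{thm:upper}
There is $\alpha_0=\alpha_0(L,M,\beta)>0$, and for each $\alpha\in(0,1/2)$ there is $K_0=K_0(\alpha,L,M,\beta)$, with the following property. Suppose that either
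\begin{enumerate}
\item[(a)] the target is any layer, $K\ge2$ and $0<\alpha\le\alpha_0$; or
\item[(b)] the target is the systemic layer, $0<\alpha<1/2$ and $K\ge K_0$.
\end{enumerate}
Then there are constants $C,N_0$ depending only on $(\alpha,L,M,\beta)$, and tuning parameters depending only on these and $N$, such that the following holds for $N\ge N_0$. Under Conditions 1--3 with $\eta\ge C(\log N)^{-\beta}$, with probability at least $1-1/N$, Algorithm 1 outputs no false edge and outputs every edge of strength at least $N^{-\alpha}$. For fixed $(\alpha,L,M,\beta)$, it can be implemented in a number of arithmetic operations polynomial in $n$ and $p$.
\end{theorem}

The noise level does not tend to zero in either case. In particular, the pooled estimator uses only $K_0$ tissues, however large $n$ and $p$ are.

We next show that Condition 3 cannot be dropped. Let $\cC(\kappa,\eta)$ be the class of models that satisfy Conditions 1--3 and in which every edge of the target has strength at least $\kappa$.

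\begin{theorem}[Necessity of contrast]\label{thm:lower}
Let the target be any layer, and let $p\ge3$. There are $c>0$ and $N_0$, depending only on $(K,\beta)$, such that if $N\ge N_0$, $0<\kappa\le c\eta$ and
\begin{equation}\label{eq:lower}
\eta\le c(\log N)^{-\beta}\Big\{1+\frac{\log N}{\log(\eta/\kappa)}\Big\}^{-\beta-4},
\end{equation}
then every estimator returns the wrong graph with probability at least $1/3$ for some model in $\cC(\kappa,\eta)$. This holds even if all other layers are known to be $\mathcal N(0,I_p)$.
\end{theorem}

When the edges may be polynomially weak, the two theorems match.

\begin{corollary}[Critical contrast]\label{cor:threshold}
Fix $K$ and $\alpha$ as in (a) or (b) of Theorem~\ref{thm:upper}. There are constants $0<c<C$ such that, for all large $N$ and all $p\ge3$, the minimax probability of returning the wrong graph over $\cC(N^{-\alpha},\eta)$ is at most $1/N$ if $\eta\ge C(\log N)^{-\beta}$, and at least $1/3$ if $\eta\le c(\log N)^{-\beta}$.
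\end{corollary}

There is also a purely graphical form of the result. For a family $\mathcal G$ of graphs on $p$ vertices, let $n^*(\mathcal G,\kappa)$ be the least $n$ for which some estimator finds the target graph with probability at least $3/4$, uniformly over models that satisfy Conditions 1 and 2, have their graph in $\mathcal G$, and have all edge strengths at least $\kappa$.

\begin{corollary}[Dichotomy]\label{cor:dichotomy}
Let $\mathcal G$ be closed under edge deletion. There are constants $c,C,\kappa_0>0$, depending only on $(K,L,M,\beta)$, such that for $\kappa\le\kappa_0$,
\begin{align*}
n^*(\mathcal G,\kappa)&\le C\kappa^{-1/\alpha_0}\log(Kp)&&\text{if no graph in $\mathcal G$ has a triangle},\\
n^*(\mathcal G,\kappa)&\ge\exp\{c\kappa^{-1/(2\beta+4)}\}&&\text{otherwise}.
\end{align*}
\end{corollary}

\section{Discussion}

Unknown margins have a different cost in the layered model than in the single-layer model. Under our conditions they leave the sample complexity polynomial, except for faint edges in triangles. For those edges, no fixed number of tissues and no fixed degree of smoothness restores a polynomial bound.

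Three limitations remain. First, we have not determined the best exponent $\alpha$ for a given $K$; our exponent approaches $1/2$ only for the systemic layer, as $K$ increases. Second, the order $(\log N)^{-\beta}$ is shown to be critical only for $\kappa=N^{-\alpha}$. When $\kappa$ is itself logarithmic, the two theorems differ by a power of $\log N$. Third, the constants are large and we have not studied the method numerically. The bi-Lipschitz condition also excludes heavy-tailed and discrete target margins.

\appendix

\section{Estimation of the characteristic functions}\label{a:cf}

In this appendix $C$ depends only on $L$. The first lemma is a form of the classical minimum modulus estimate \citep{Levin1996}; we include its short proof.

\begin{lemma}\label{l:minmod}
Let $F$ be entire, with $F(0)=1$ and $|F|\le e^Q$ on $|z|\le12\varrho$.
\begin{enumerate}
\item[(i)] On some contour of the form in Section~\ref{ss:separate}, $|F|\ge e^{-CQ}$.
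\item[(ii)] For $J\ge2$, on some circle $|z-\ii\varrho|=r\in[\varrho/J,2\varrho/J]$, $|F|\ge e^{-CQ\log J}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z_1,\ldots,z_q$ be the zeros in $|z|\le6\varrho$. Jensen's formula gives $q\le Q/\log2$. Put $\Pi(z)=\prod_l(1-z/z_l)$. Since $|\Pi|\ge1$ on $|z|=12\varrho$, we have $|F/\Pi|\le e^Q$ inside that circle. The function $Q-\log|F/\Pi|$ is thus nonnegative and harmonic on $|z|<6\varrho$, with value $Q$ at $0$. Harnack's inequality gives $|F|\ge e^{-2Q}|\Pi|$ on $|z|\le3\varrho$.

On the ray of angle $\theta$, $|1-z/z_l|\ge|\sin(\theta-\arg z_l)|$. The mean of $\log|\sin\theta|$ is $-\log2$, so $|\Pi|\ge2^{-q}$ on some ray. On the circle $|z-z_0|=r$, we have $|1-z/z_l|\ge\big|r-|z_l-z_0|\big|/(6\varrho)$. The mean of $\log|r-x|$ over an interval of radii of length $d$ is at least $\log\{d/(2e)\}$. Hence $|\Pi|\ge\{d/(12e\varrho)\}^q$ on some such circle. Take $d=\varrho$ for (i) and $d=\varrho/J$ for (ii).
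\end{proof}

\begin{lemma}\label{l:cf}
Assume Condition 1 and let $0<\alpha'<1/2$. There is $\gamma_0=\gamma_0(\alpha',L)>0$ such that, with $\varrho=\gamma_0(\log N)^{1/2}$ and $N$ large, the event
\begin{equation}\label{eq:event}
\max_{i,j,s,t}|\hat\chi_{ij}(s,t)-\chi_{ij}(s,t)|\le N^{-\alpha'}
\end{equation}
has probability at least $1-1/N$ for the direct estimator. For every $\gamma>0$ there is $J=J(\gamma,\alpha',L)$ such that, if $K\ge J$, the same holds for the pooled estimator with $\nu=\gamma(\log N)^{1/2}$.
\end{lemma}

\begin{proof}
Put $\epsilon=(1/2-\alpha')/7$ and $T=3L(\log N)^{1/2}$. By convexity, $|\mu_k(z)|\le\exp\{L^2(\re z)^2/2\}$. Hence $W$, $W'$ and $\bar W$ are each clipped with probability at most $2N^{-2}$.

Consider $\hat A$, $\hat B$ or $\hat A_J$ on a disc of radius $d\le3\varrho$ centered on the imaginary axis. By the Cauchy--Schwarz inequality, the clipping bias is at most $Ce^{Cd^2}/N$. Expanding about the center, the expected supremum of the centered estimate is at most $\sum_ld^lT^{l+1}/(l!\,n^{1/2})=Te^{dT}n^{-1/2}$. One observation changes this supremum by at most $2Te^{dT}/n$. By the bounded differences inequality, it exceeds its mean by $Te^{dT}N^{-1/2+\epsilon}$ with probability at most $(Kp)^{-N^{2\epsilon}/2}$. There are at most $CKp^2\nu^4$ estimates. Thus, if $\gamma_0$ is small and $N$ is large, with probability at least $1-1/N$ all of them have uniform error at most $N^{-1/2+2\epsilon}$ on their discs. We work on this event.

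Apply Lemma~\ref{l:minmod}(i) to $A$, with $Q=C\varrho^2$. For small $\gamma_0$ the resulting lower bound far exceeds the estimation error, so $|A|$ and $|\hat A|$ are at least $e^{-C\varrho^2}$ on the selected contour. There $|\hat B/\hat A-B/A|\le e^{C\varrho^2}N^{-1/2+2\epsilon}$. Integrating \eqref{eq:kot}, exponentiating and applying Cauchy's formula, we obtain
\begin{equation}\label{eq:mu}
\sup_{|z|\le\varrho}|\hat\mu_k(z)-\mu_k(z)|\le e^{C\varrho^2}N^{-1/2+2\epsilon}\le N^{-1/2+3\epsilon},
\end{equation}
after decreasing $\gamma_0$ if necessary. This proves the first assertion.

For the second, $|D(z)|\le\exp\{L^2|z|^2/(2J)\}$. Lemma~\ref{l:minmod}(ii), with $4\nu$ in place of $\varrho$, gives a candidate circle on which $|D|\ge\exp(-C\nu^2J^{-1}\log J)$. For large $J$ this is at least $N^{-\epsilon}$. On every candidate circle, $|z|/J$ and $|\re z|$ are at most $8\nu/J$, which is at most $\varrho$ for large $J$. Taking $J$ and then $N$ large, on all these circles we have $|\mu_0|\le N^\epsilon$ and, by \eqref{eq:mu},
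\[
|\hat D-D|\le J2^Je^{C\nu^2/J}N^{-1/2+3\epsilon}\le N^{-1/2+4\epsilon}.
\]
On the selected circle, therefore, $|\hat D|\ge N^{-\epsilon}/4$ and
\[
|\hat A_J/\hat D-\mu_0|\le\big(|\hat A_J-A_J|+|\mu_0|\,|\hat D-D|\big)/|\hat D|\le N^{-1/2+7\epsilon}.
\]
The mean value property of $\mu_0$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

In this appendix $c$ and $C$ depend only on $(L,M,\beta)$, and $N$ is large. The kernel of $P_1$ is a Schwartz function with integral one and vanishing moments. Hence
\begin{equation}\label{eq:jackson}
\|P_bg-g\|_\infty\le Cb^{-r}\|g^{(r)}\|_\infty\quad(1\le r\le\beta),\qquad\|(P_bg)'\|_\infty\le Cb\|g\|_\infty.
\end{equation}
Conditions 1 and 2 give $|h_j(0)|\le C$, since $U_j$ is centered. They also give $\omega_{jj}\ge1$, and $|\rho_{ij}|\le1-1/M$ for $i\ne j$, because the eigenvalues of $R$ are at least $1/M$. Let $\|\cdot\|_2$ be the $L^2$ norm for the standard normal law. Put $T_\rho e(s)=Ee\{\rho s+(1-\rho^2)^{1/2}G\}$ with $G\sim\mathcal N(0,1)$, so that $E\{e(S_j)\mid S_i\}=T_{\rho_{ij}}e(S_i)$.

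The next lemma is the main step. It shows that the error in approximating $h_j$ can be moved to high frequencies on the latent Gaussian scale, where $T_\rho$ almost annihilates it.

\begin{lemma}\label{l:linear}
There is $c_*=c_*(L,M,\beta)>0$ such that, for each $j$, some $\psi_j^*\in\cT$ has $\|\psi_j^*\|_\infty\le C\nu$ and $\psi_j^*(U_j)=S_j+e_j(S_j)$, where
\[
\|e_j\|_2\le C\nu^{-\beta},\qquad\sup_{|\rho|\le1-1/M}\|T_\rho e_j\|_2\le C\exp(-c_*\nu^2).
\]
\end{lemma}

\begin{proof}
Write $h=h_j$ and $f=h^{-1}$. For Lipschitz $g$ define
\[
\mathsf Eg=\{(P_\nu-I)(g\circ h\circ\varpi)\}\circ f.
\]
By \eqref{eq:jackson}, $\|\mathsf Eg\|_\infty\le C\|g'\|_\infty/\nu$ and $\|\mathsf E\,\id\|_\infty\le C\nu^{-\beta}$. Take $b=c\nu$ with $c$ so small that $\mathsf EP_b$ has norm at most $1/2$ on the bounded continuous functions. The equation $y=\mathsf E(\id-P_by)$ then has a solution with $\|y\|_\infty\le C\nu^{-\beta}$.

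Put $g=\id-P_by$ and $\psi_j^*=\cJ(g\circ h)$. Then $\|g'\|_\infty\le C$, $\|\psi_j^*\|_\infty\le C\nu$ and $\psi_j^*\circ f=g\circ h\circ\varpi\circ f+y$. Consequently
\[
e_j=\psi_j^*\circ f-\id=(y-P_by)+(g\circ h\circ\varpi\circ f-g).
\]
The last bracket vanishes where $|f|\le\nu$ and is at most $C|f|$ in absolute value elsewhere. Its $L^2$ norm is therefore at most $C\exp(-c\nu^2)$, and $T_\rho$ does not increase this norm. The bound on $\|e_j\|_2$ follows.

Let $\varphi_\sigma$ be the normal density of variance $\sigma^2=1-\rho^2\in[1/M,1]$. Then
\[
T_\rho(y-P_by)(s)=\{y*(\varphi_\sigma-P_b\varphi_\sigma)\}(\rho s).
\]
The Fourier transform of $\varphi_\sigma-P_b\varphi_\sigma$ is $\{1-\zeta(t/b)\}\exp(-\sigma^2t^2/2)$. This transform and its derivative have Lebesgue $L^2$ norms at most $C\exp(-cb^2)$. By the Cauchy--Schwarz inequality and Plancherel's theorem, the $L^1$ norm of $\varphi_\sigma-P_b\varphi_\sigma$ obeys the same bound, which finishes the proof.
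\end{proof}

We now fix the tuning. In case (a), use the direct estimator with $\alpha'=1/4$, put $\gamma=\gamma_0/4$, and set $\alpha_0=\min(1/5,c_*\gamma^2/2)$. In case (b), take $\alpha'=(\alpha+1/2)/2$ and $\gamma=c_*^{-1/2}$, and use the pooled estimator with $K_0=J(\gamma,\alpha',L)$. In both cases
\begin{equation}\label{eq:tuning}
\nu=\gamma(\log N)^{1/2},\qquad\alpha<\min(\alpha',c_*\gamma^2).
\end{equation}
The rest of the argument is deterministic on the event \eqref{eq:event}. On this event $|\hat\Gamma_{ij}(\psi,\psi')-\Gamma_{ij}(\psi,\psi')|\le5\nu^2N^{-\alpha'}|\psi||\psi'|$, so
\begin{equation}\label{eq:norms}
\|\psi\|_j^2\ge E\psi(U_j)^2+\tfrac12\nu^{-2\beta-2}|\psi|^2,\qquad
|\langle\psi,\psi'\rangle_j-\Gamma_{jj}(\psi,\psi')|\le2\nu^{-2\beta-2}|\psi||\psi'|.
\end{equation}

\begin{lemma}\label{l:pilot}
For each $j$, $\|\hat h_j\|_\infty\le C\nu$ and $E\{\hat h_j(U_j)-S_j\}^2\le C\nu^{-2\beta}$, where $\hat h_j$ is held fixed in the expectation.
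\end{lemma}

\begin{proof}
Drop $j$ and let $F=\Phi\circ h$. If $|U|\le\nu$ and $|x|\le\nu$, then $I_u(U-x)=1(U\le u+x)$. The tails of $U$ and of the kernel, together with \eqref{eq:event}, show that $\hat F-P_\nu F$ is smaller than any power of $1/\nu$, uniformly on $|u|\le2\nu$.

Let $u_0=(C_1\log\nu)^{1/2}$ for a large constant $C_1$. For $|u|\le u_0+1$ and $|x|\le\nu^{-1/2}$ we have $|F^{(\beta)}(u+x)|\le C(1+|u|)^\beta\varphi\{h(u)\}$, and $\varphi\{h(u)\}$ is at least a fixed power of $1/\nu$. The kernel's contribution from $|x|>\nu^{-1/2}$ is smaller than any such power. Taylor's theorem gives
\[
|\hat F(u)-F(u)|\le C\nu^{-\beta}(1+|u|)^\beta\varphi\{h(u)\}\qquad(|u|\le u_0+1).
\]
Inverting $\Phi$ yields $|\tilde h(u)-h(u)|\le C\nu^{-\beta}(1+|u|)^\beta$ on the same range. Elsewhere in $[-2\nu,2\nu]$ this difference is at most $C\nu$.

By \eqref{eq:jackson} and the kernel's decay, $|\cJ\tilde h(u)-h(u)|\le C\nu^{-\beta}(1+|u|)^\beta$ for $|u|\le u_0$. For other $u$ the difference is at most $C(\nu+|u|)$, and $\mathrm{pr}(|U|>u_0)\le2\nu^{-C_1/(2L^2)}$. Both assertions thus hold for $\cJ\tilde h$ when $C_1$ is large. By \eqref{eq:norms}, $\|\cJ\tilde h\|_j=1+O(\nu^{-\beta})$, so they also hold for $\hat h$.
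\end{proof}

Define $g_j\in\cT$ by $\langle g_j,\psi\rangle_j=E\{S_j\psi(U_j)\}$ for all $\psi\in\cT$.

\begin{lemma}\label{l:geometry}
Let $\delta=C_0\nu^{-\beta}$ with $C_0=C_0(L,M,\beta)$ large, and let $\Delta=\delta^2N^{-\alpha}/(4M)$. Then
\begin{gather}
\|a-\hat h_j\|_j\le\delta,\qquad|\langle a,\hat h_j\rangle_j-1|\le\delta^2\qquad(a=\psi_j^*,\,g_j),\label{eq:geom1}\\
\|\sR_{ij}\psi_j^*-\rho_{ij}g_i\|_i\le\Delta\qquad(i\ne j).\label{eq:geom2}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:norms}, $E\hat h_j(U_j)^2=1+O(\nu^{-2\beta})$. Lemma~\ref{l:pilot} then gives
\[
\langle g_j,\hat h_j\rangle_j=\tfrac12\big[1+E\hat h_j(U_j)^2-E\{\hat h_j(U_j)-S_j\}^2\big]=1+O(\nu^{-2\beta}).
\]
Also $\|g_j\|_j\le1$ by \eqref{eq:norms}, so $\|g_j-\hat h_j\|_j^2=O(\nu^{-2\beta})$. Next,
\[
\Gamma_{jj}(\psi_j^*,\hat h_j)=\langle g_j,\hat h_j\rangle_j+E\{e_j(S_j)S_j\}+E[e_j(S_j)\{\hat h_j(U_j)-S_j\}].
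\]
The middle term equals $2E\{S_jT_{1/2}e_j(S_j)\}$ and is exponentially small in $\nu^2$. The last is $O(\nu^{-2\beta})$. Together with \eqref{eq:norms} and Lemmas~\ref{l:linear} and~\ref{l:pilot}, this proves \eqref{eq:geom1}.

For $i\ne j$ and $\psi\in\cT$, conditioning on $S_i$ gives
\[
\Gamma_{ij}(\psi,\psi_j^*)=\rho_{ij}\langle g_i,\psi\rangle_i+E\{\psi(U_i)T_{\rho_{ij}}e_j(S_i)\}.
\]
By \eqref{eq:norms}, the left side of \eqref{eq:geom2} is therefore at most $C\exp(-c_*\nu^2)+C\nu^{\beta+4}N^{-\alpha'}$. This is at most $\Delta$ by \eqref{eq:tuning}.
\end{proof}

\begin{lemma}\label{l:program}
Suppose $w_j\ge\max(|\omega_{jv}|,N^{-\alpha})$ for all $j$. Then \eqref{eq:program} is feasible, and every solution satisfies
\[
|\hat b_j-\omega_{jv}|\le22\delta^2\sum_i|\omega_{ji}|w_i\qquad(j=1,\ldots,p).
\]
\end{lemma}

\begin{proof}
We have $w_v\ge1$ and $M\Delta\le\delta^2w_i/4$ for all $i$. Take $\psi_j=\omega_{jv}\psi_j^*$. Since $\sum_{j\ne i}\rho_{ij}\omega_{jv}=1(i=v)-\omega_{iv}$, \eqref{eq:geom2} shows that $r_i$ is within $M\Delta$ of
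\[
\omega_{iv}(\psi_i^*-g_i)+1(i=v)(g_v-\hat h_v).
\]
By \eqref{eq:geom1}, every constraint holds, with slack at least $\delta^2N^{-\alpha}/2$.

Now take any solution and put $b_j=\langle g_j,\psi_j\rangle_j$. For $a=\psi_i^*$ or $g_i$,
\begin{equation}\label{eq:coef}
|\langle a,\psi_i\rangle_i-\hat b_i|\le|\hat b_i|\delta^2+|\langle a-\hat h_i,\psi_i-\hat b_i\hat h_i\rangle_i|\le4\delta^2w_i.
\end{equation}
The residual constraints give $|\langle\psi_i^*,r_i\rangle_i|\le|\langle\hat h_i,r_i\rangle_i|+\delta\|r_i\|_i\le8\delta^2w_i$. On the other hand,
\[
\langle\psi_i^*,r_i\rangle_i=\langle\psi_i^*,\psi_i\rangle_i+\sum_{j\ne i}\langle\sR_{ji}\psi_i^*,\psi_j\rangle_j-1(i=v)\langle\psi_v^*,\hat h_v\rangle_v.
\]
By \eqref{eq:geom1}--\eqref{eq:coef}, this differs from $(Rb)_i-1(i=v)$ by at most $8\delta^2w_i+2M\Delta+\delta^21(i=v)\le10\delta^2w_i$. Hence $|(Rb)_i-1(i=v)|\le18\delta^2w_i$. Multiplying by $\Omega$ gives $|b_j-\omega_{jv}|\le18\delta^2\sum_i|\omega_{ji}|w_i$. The result follows from \eqref{eq:coef} and $\omega_{jj}\ge1$.
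\end{proof}

To prove the theorem, we show by induction that at the start of the round at level $t$:
\begin{enumerate}
\item[(I)] every selected pair has $V_{jv}/8\le|\omega_{jv}|\le V_{jv}$;
\item[(II)] every unselected pair $j\ne v$ has $|\omega_{jv}|\le t$.
\end{enumerate}
Both hold initially. They imply that the weights satisfy the hypothesis of Lemma~\ref{l:program}, that $|\omega_{ji}|\le t+V_{ji}$ for all $i,j$, and that $\sum_iV_{iv}\le9M$. Thus
\[
\sum_i|\omega_{ji}|w_i\le Mt+\sum_i(t+V_{ji})V_{iv}\le10Mt+(V^2)_{jv}.
\]
For large $N$ we have $220M\delta^2\le1/8$, and so
\begin{equation}\label{eq:round}
|\hat b_j^{(v)}-\omega_{jv}|\le t/8+22\delta^2(V^2)_{jv}.
\end{equation}
A newly selected pair therefore has $t/8<|\omega_{jv}|\le t$, which preserves (I).

Suppose an unselected pair has $|\omega_{jv}|>t/2$. As $V_{jv}=0$, (I) and Condition 3 give
\[
(V^2)_{jv}\le64\sum_{u\ne j,v}|\omega_{ju}\omega_{uv}|\le64|\omega_{jv}|/\eta.
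\]
Choose the constant in the theorem so that $\eta\ge512\cdot22\delta^2$. Then $22\delta^2(V^2)_{jv}\le|\omega_{jv}|/8$, and \eqref{eq:round} gives
\[
|\hat b_j^{(v)}|\ge7|\omega_{jv}|/8-t/8>t/4+|\omega_{jv}|/8.
\]
The pair is selected, so (II) holds at level $t/2$. The last round has $t/2<N^{-\alpha}$, which proves the statistical assertion.

It remains to count operations. There are $O(p\log N)$ programs, each with $O(p\log N)$ variables. By the slack in Lemma~\ref{l:program} and by \eqref{eq:norms}, each feasible set contains a ball of inverse polynomial radius and lies in a ball of polynomial radius. The ellipsoid method thus finds a feasible point in polynomially many operations. In the preliminary contour searches and integrals, the functions, their Lipschitz constants and the reciprocals of the selected denominators are bounded by powers of $N$ on the event used in Lemma~\ref{l:cf}. Grids of $N^{O(1)}$ points therefore give numerical error below $N^{-1}$, which is absorbed in the bounds above. \qed

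\section{Proof of Theorem~\ref{thm:lower}}

In this appendix $c$ and $C$ depend only on $(K,\beta)$. We first construct two models on three variables. Let $G_0,G_1,G_3,G$ be independent standard normal variables. Put $\lambda_0=1$, $\lambda_1=(1+\eta)^{-1/2}$ and
\[
S_i=\rho G_0+(1-\rho^2)^{1/2}G_i\quad(i=1,3),\qquad
S_2=\begin{cases}G_0&\text{in model 0},\\ \lambda_1(G_0+\eta^{1/2}G)&\text{in model 1}.\end{cases}
\]
In model $b\in\{0,1\}$ the target layer is $U=\{S_1,h_{(b)}^{-1}(S_2),S_3\}$, and the other layers are standard normal.

\begin{lemma}\label{l:pair}
Let $N$ be a large real number, $0<\rho\le1/25$, $m=\lceil6\log N/\log(1/\rho)\rceil$ and $0<\eta\le c(\log N)^{-\beta}m^{-\beta-4}$, with $c$ small. There are $h_{(0)},h_{(1)}$ such that both models belong to $\cC(\rho^2\eta/2,\eta)$, their graphs are a path and a triangle, and the laws of one observation are within $N^{-2}$ in total variation.
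\end{lemma}

The construction uses the averaging of fast oscillations, as in homogenization, together with moment matching against a Gaussian convolution, a device familiar from mixture problems \citep{Wu2020}.

\begin{proof}
\emph{Step 1: the precision matrices.} Put $x=\lambda_b\rho$ and $d=(1-\rho^2)(1+\rho^2-2x^2)$. The correlations are $\rho_{12}=\rho_{23}=x$ and $\rho_{13}=\rho^2$, the determinant is $d\le1$, and
\[
\omega_{12}=\omega_{23}=-x(1-\rho^2)/d,\qquad\omega_{13}=(x^2-\rho^2)/d.
\]
The absolute row sums are at most $2$, and $|\omega_{12}|\ge\rho/2$. In model 0, $\omega_{13}=0$. In model 1, $|\omega_{13}|\ge\rho^2\eta/2$ and
\[
\frac{|\omega_{13}|}{|\omega_{12}\omega_{23}|}=\eta\,\frac{1+\rho^2-2x^2}{1-\rho^2}\ge\eta.
\]
The corresponding ratio for each other edge is $1/|\omega_{13}|\ge\eta$. This verifies Condition 3 and the edge strengths.

\emph{Step 2: the transformations.} In this proof set
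\[
\nu=8(K\log N)^{1/2},\qquad a=c_1\nu^{-\beta},\qquad\tau=\eta^{1/2}/a,
\]
where $c_1\le1/4$ is a small constant. By choosing $c$ small we may assume $\lambda_1\ge0.9$ and $\tau^2\le c_2m^{-\beta-4}$ for any prescribed $c_2\in(0,1]$. Let $Q_j$ be the Chebyshev polynomials of the second kind, and let $\Theta$ be uniform on $[0,2\pi]$ and independent of $G$. Then
\begin{equation}\label{eq:orth}
2E\{Q_j(\sin\Theta)Q_l(\sin\Theta)\cos^2\Theta\}=1(j=l).
\end{equation}
Put $\mathcal E_u(x)=\exp(-aux-a^2x^2/2)$, and define the entire functions $\Psi_1=0$ and
\[
\Psi_0(u,\theta)=\frac{2\cos\theta}{\mathcal E_u(\sin\theta)}\sum_{j=0}^m\Lambda_j(u)Q_j(\sin\theta),\qquad
\Lambda_j(u)=E\int_{\sin\Theta}^{\sin\Theta+\tau G}\mathcal E_u(x)Q_j(x)\dd x.
\]
The Markov and Chebyshev inequalities for polynomials give $|Q_j(x)|+|Q_j'(x)|\le Cm^3\exp\{m(2s)^{1/2}\}$ for $j\le m$ and $|x|\le1+s$. For complex $|u|\le1/a$ and real $x$, $|\mathcal E_u(x)|+|\mathcal E_u'(x)|\le(2+|x|)e^{|x|}$. Expand the integral defining $\Lambda_j$ to second order in $\tau G$. The linear term has mean zero and $\tau m^2\le1$, so $|\Lambda_j(u)|\le C\tau^2m^3$. Since $\cos\theta\,Q_j(\sin\theta)=\sin\{(j+1)(\pi/2-\theta)\}$, it follows that
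\[
|\Psi_0(u,\theta)|\le C\tau^2m^4\le Cc_2m^{-\beta}\qquad(|u|\le1/a,\ |\im\theta|\le1/m).
\]
Now $2\nu\le1/(2a)$. By Cauchy's estimates, if $c_2$ is small, then $|\partial_u\Psi_0|\le1/2$ for complex $|u|\le2\nu$ and real $\theta$. Likewise, all partial derivatives of $\zeta(u/\nu)\Psi_0(u,\theta)$ of order at most $\beta$ are bounded by $1/2$ on $\mathbb R^2$.

For real $u$, define $\theta_b(u)$ and $h_{(b)}(u)$ by
\[
\theta_b-\zeta(u/\nu)\Psi_b(u,\theta_b)=\nu u,\qquad h_{(b)}(u)=\lambda_b\{u+a\sin\theta_b(u)\}.
\]
The solution $\theta_b$ is unique and smooth, and implicit differentiation gives $|\theta_b^{(r)}|\le C\nu^r$ for $1\le r\le\beta$, with $C$ independent of $c_1$. For small $c_1$, therefore, Condition 2 holds with $L=2$. By symmetry $\Lambda_j(-u)=(-1)^{j+1}\Lambda_j(u)$, so $\Psi_b(-u,-\theta)=-\Psi_b(u,\theta)$ and $h_{(b)}$ is odd. Its inverse is odd and $2$-Lipschitz, and Gaussian concentration gives Condition 1.

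\emph{Step 3: reduction to Hermite coefficients.} One observation can be simulated from $U+\mathcal N(0,I/K)$ without knowledge of the model. For the systemic target, this follows by taking the mean over tissues. For a tissue-specific target, the other tissues are independent of $U$, and conditionally on them $Z$ is Gaussian with covariance $I/K$. It thus suffices to bound the total variation distance $\mathrm{TV}$ between the two laws of $(S_1,U_2+\varepsilon,S_3)$, where $\varepsilon$ is independent noise with the $\mathcal N(0,1/K)$ density $g$.

Let $H_l$ be the orthonormal Hermite polynomials, and let $r=\mathrm{corr}(G_0,S_1+S_3)\le2^{1/2}\rho$. The difference $S_1-S_3$ is independent of $(G_0,S_1+S_3)$, and $U_2$ is independent of $(S_1,S_3)$ given $G_0$. Mehler's formula gives
\begin{equation}\label{eq:mehler}
2\,\mathrm{TV}\le\sum_{l\ge0}r^lD_l,\qquad D_l=\int\big|(E_0-E_1)\{g(y-U_2)H_l(G_0)\}\big|\dd y\le2.
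\end{equation}
Put $\Phi_l(x)=\int_{-\infty}^xH_l\varphi$ and $v_b(u,\theta)=\lambda_b^l\Phi_l\{\lambda_b(u+a\sin\theta)\}$. Since $E_b\{H_l(G_0)\mid S_2\}=\lambda_b^lH_l(S_2)$ and $g(y-U_2)=\int g'(y-u)1(U_2\le u)\dd u$,
\begin{equation}\label{eq:represent}
E_b\{g(y-U_2)H_l(G_0)\}=\int g'(y-u)\,v_b\{u,\theta_b(u)\}\dd u.
\end{equation}

\emph{Step 4: the averages agree.} Define $\bar v_b(u)=E[v_b(u,\Theta)\{1-\partial_\theta\Psi_b(u,\Theta)\}]$. We claim that $\bar v_0=\bar v_1$ for $l\le m$. Fix $u$ and put $w(x)=\Phi_l(u+ax)$. Then $w'(x)=a\varphi(u)H_l(u+ax)\mathcal E_u(x)$, which has the form $\mathcal E_u(x)\sum_{j\le m}\pi_jQ_j(x)$. Integration by parts and \eqref{eq:orth} give
\[
\bar v_0(u)=Ew(\sin\Theta)+\sum_j\pi_j\Lambda_j(u)=Ew(\sin\Theta+\tau G).
\]
Conditioning on $G$ or on $S_2$ in model 1 shows that $E\Phi_l(x+\eta^{1/2}G)=\lambda_1^l\Phi_l(\lambda_1x)$. The right side is therefore $\bar v_1(u)$.

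\emph{Step 5: the oscillations are invisible.} The explicit coefficients of $H_l$ give
\[
|H_l(z)|\le\exp(l^{1/2}|z|)\le\exp(2l+|z|^2/8).
\]
Hence, for real $\theta$ and complex $u$,
\begin{equation}\label{eq:vbound}
|\partial_\theta v_b(u,\theta)|\le C\exp\{2l-(\re u)^2/4+(\im u)^2\}.
\end{equation}
For real $u$ with $\pm u>\nu$, the same bound on $H_l$ shows that both $v_b$ are within $C\exp(2l-u^2/4)$ of their common limit $\Phi_l(\pm\infty)$. The range $|u|>\nu$ in \eqref{eq:represent} thus contributes at most $C\exp(2l-\nu^2/4)$ to $D_l$.

For $u\in[-\nu,\nu]$, the map $\theta\mapsto\theta-\Psi_b(u,\theta)$ is a diffeomorphism of the circle. Fourier expansion in the new variable gives the uniformly convergent series
\[
v_b\{u,\theta_b(u)\}-\bar v_b(u)=\sum_{q\ne0}\frac1{2\pi\ii q}\int_0^{2\pi}\partial_\theta v_b(u,\theta)\,e^{\ii q\{\nu u+\Psi_b(u,\theta)-\theta\}}\dd\theta.
\]
Multiply the $q$th term by $g'(y-u)$ and integrate over $[-\nu,\nu]$. The integrand is entire in $u$. We replace the interval by the other three sides of the rectangle of height $\nu/(4K)$, taken above the axis if $q>0$ and below it if $q<0$. On this rectangle,
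\[
|\im\Psi_b|\le|\im u|/2,\qquad\int|g'(y-u)|\dd y\le C\nu\exp\{K(\im u)^2/2\}.
\]
Also $(1+K/2)(\im u)^2\le\nu|\im u|/4$. By \eqref{eq:vbound}, the $L^1(\mathrm dy)$ norm of the integrand is at most
\[
C\nu|q|^{-1}\exp\{2l-(\re u)^2/4-|q|\nu|\im u|/4\}.
\]
The horizontal side contributes at most $C\nu\exp\{2l-|q|\nu^2/(16K)\}$, and the vertical sides at most $Cq^{-2}\exp(2l-\nu^2/4)$. Summing over $q$ and using Step 4 gives $D_l\le Ce^{2l}N^{-3}$ for $l\le m$.

Finally, $e^2r<1/2$ and $r^m\le\rho^{m/2}\le N^{-3}$. By \eqref{eq:mehler}, $\mathrm{TV}\le CN^{-3}\le N^{-2}$.
\end{proof}

To prove the theorem, put $\rho^2=2\kappa/\eta$. If its constant $c$ is small, then $\rho\le1/25$ and $m\le1+18\log N/\log(\eta/\kappa)$, so \eqref{eq:lower} implies the hypothesis of Lemma~\ref{l:pair}. Form $P=\lfloor p/3\rfloor$ independent triples, and assign each to model 0 or model 1 by a fair coin. Let any remaining variables be independent standard normal. Every resulting model is in $\cC(\kappa,\eta)$.

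For one triple, the integral of the minimum of the two $n$-sample densities is at least $(1-N^{-2})^n\ge(Kp)^{-2/N}$. The posterior factorizes over triples, so the Bayes probability of finding the whole graph is at most
\[
\{1-(Kp)^{-2/N}/2\}^P\le\exp\{-P^{1-2/N}(5K)^{-2/N}/2\},
\]
where we used $p\le5P$. For large $N$ this is below $2/3$. \qed

\section{Proof of Corollaries~\ref{cor:threshold} and~\ref{cor:dichotomy}}

Both upper bounds follow from Theorem~\ref{thm:upper}. For Corollary~\ref{cor:dichotomy}, take $\alpha=\alpha_0$ and $N\ge\max(N_0,4,\kappa^{-1/\alpha_0})$, and recall that Condition 3 is automatic without triangles.

For the lower bound in Corollary~\ref{cor:threshold}, the classes increase as $\eta$ decreases, so we may take $\eta=c(\log N)^{-\beta}$. With $\kappa=N^{-\alpha}$ and $N$ large, $\log(\eta/\kappa)\ge(\alpha/2)\log N$. Theorem~\ref{thm:lower} then applies if $c$ is small enough.

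For the lower bound in Corollary~\ref{cor:dichotomy}, deleting edges shows that $\mathcal G$ contains an isolated triangle and the two-edge paths on the same vertices. Apply Lemma~\ref{l:pair} with $\rho=1/25$, $\eta=2\kappa/\rho^2$, and its parameter $N$ defined by $\log N=c\kappa^{-1/(2\beta+4)}$. For small $c$ and $\kappa$, we have $m\le2\log N$ and the hypothesis holds. With $n\le N$ observations the two laws are within $1/N$ in total variation. Every estimator then errs with probability at least $(1-1/N)/2>1/4$ under one of them. \qed

\end{document}
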